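# Extinction of an invasive species under multilateral governance with Allee effect: A short proof by invariant regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucekkine, Ruan and Sahlin study two regions that manage an invasive species subject to an Allee effect. Their main result says that, under a bound on the product of the migration rates, the species dies out along every planner or Nash path starting in a set $\hat\Omega$ delimited by two curves. We give a short proof that treats all institutional settings at once: the state is trapped below the Allee threshold, where the total population decays exponentially. Under the migration bound alone, the proof covers the lens between the curves and the rectangle below their intersection. It covers the whole set enclosed by the curves and the axes when its two boundary arcs are monotone, or when the regions are ecologically identical and the intersection is taken on the diagonal. An example shows that, with no condition on its shape, the statement for the whole set is false.

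**Keywords:** invasive alien species, Allee effect, dynamic games, basin of attraction, invariant regions

## 1 Introduction

An invasive alien species (IAS) with a strong Allee effect declines when it is rare. In an isolated region, any population below the survival threshold therefore disappears. With two connected regions this is no longer so, since migration can lift one population over the threshold, and migration depends on the prevention policies of both governments.

Boucekkine, Ruan and Sahlin [1] study this problem under a central planner, in open-loop Nash equilibrium and in Markovian Nash equilibrium. Their main result, Proposition 4 of [1], describes a set $\hat\Omega$ of initial states that lead to extinction in all three settings. This paper gives an elementary proof and makes the required hypotheses explicit.

Two-patch models with an Allee effect and no controls were studied by Amarasekare [2] and Gyllenberg et al. [3]. The closest result is due to Kang and Lanchier [4, Theorem 2]. For identical patches with constant symmetric dispersal, they use invariant sets to show that the square below the threshold, less its upper corner, is attracted to extinction. Hesoun and Stehlík [5] give conditions for global extinction with unequal carrying capacities. These results do not apply here, because prevention makes dispersal asymmetric and time-dependent, and the square is then not invariant.

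Our tools are classical. The first is the boundary criterion for invariance of Nagumo [6], Bony [7] and Brezis [8], applied to simple shapes as in the invariant-region method of Chueh, Conley and Smoller [9]. The second is the cancellation of migration in the total population, which [1, Section 4.2] uses for a lower bound and we use for an upper bound. What we add is a choice of regions that are invariant under every policy. The proof then needs no value function, costate, linearisation or analysis of limit sets.

Two cautions are needed. First, [1] defines $\hat\Omega$ in words and by a figure, and defers its proof to an appendix. Neither the figure nor the appendix was available to us, so we cannot compare the proofs line by line. We identify the two curves from the hypothesis of the proposition and treat three readings of $\hat\Omega$. Second, on the largest and most literal reading, the proposition fails for some parameters (Section 5.1). We prove that reading when the boundary arcs are monotone or the configuration is symmetric. The two smaller readings need no additional hypothesis.

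Section 2 recalls the model and Section 3 gives the trapping lemma. Section 4 treats the logistic benchmark and then proves the main result, Proposition 2, which does not depend on the benchmark. Section 5 examines the scope of that result, and Section 6 concludes.

## 2 Model and institutional settings

### 2.1 Model

The populations $x=(x_i,x_j)\in\mathbb R_+^2$ follow $\dot x=F(x,u,v)$, where

$$
F_i=f_i(x_i)-w-v_ix_i,\qquad F_j=f_j(x_j)+w-v_jx_j,\qquad w=u_jm_ix_i-u_im_jx_j. \tag{1}
$$

Here $m_l>0$ is a migration rate, $1-u_l$ is the prevention effort and $v_l$ is the eradication effort of region $l$, with $u_l,v_l\in[0,1]$. We write $-l$ for the other region. The net flow $w$ from $i$ to $j$ satisfies

$$
-m_jx_j\le w\le m_ix_i. \tag{2}
$$

Growth with an Allee effect is given by

$$
f_l(x)=-x\,d_l(x),\qquad d_l(x)=\frac{r_l}{K_l^2}(A-x)(K_l-x),
$$

with $r_l>0$ and $0<A<K_l$. The rate of decline $d_l$ is positive and strictly decreasing on $[0,A)$.

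A *path* is an absolutely continuous solution of (1) with measurable controls. Paths stay in $\mathbb R_+^2$, and the total population $X=x_i+x_j$ satisfies

$$
\dot X\le f_i(x_i)+f_j(x_j). \tag{3}
$$

The right side is negative for large $X$, so paths from a given state are bounded uniformly in the controls.

### 2.2 Institutional settings

Region $l$ bears the cost $\int_0^\infty e^{-\rho t}[n_l(x_l)+p_l(u_l)+q_l(v_l)]\,dt$, with $\rho>0$. A central planner minimises the sum of the two costs. In a Nash equilibrium each region minimises its own cost, given the other's open-loop or Markovian strategy. We keep the cost assumption of [1].

**Assumption 1.** *The functions $n_l,p_l,q_l$ are nonnegative, convex and continuously differentiable. The functions $n_l$ and $q_l$ are increasing, $p_l$ is decreasing, $n_l(0)=p_l(1)=q_l(0)=0$, and $p_l(0^+)=q_l(1^-)=\infty$.*

As in [1], the existence of optima and equilibria is not at issue. We use two of their properties.

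- **(O1)** $u_i,u_j>0$ almost everywhere. Otherwise a cost is infinite, whereas inaction ($u_l=1$, $v_l=0$) has finite cost.
- **(O2)** No decision maker gains by switching permanently to inaction at some date.

The main result uses only (O1). This also holds for the candidate solutions of [1], whose prevention control minimises $p_l(u)$ plus a linear function of $u$.

## 3 General mathematical approach

By a *domain* we mean a compact subset of $\mathbb R_+^2$ bounded by finitely many $C^1$ sides that meet at interior angles in $(0,\pi]$. A side is *safe* if its outward normal $\nu$ satisfies $\nu\cdot F\le0$ at each of its points, for all values of the controls.

**Lemma 1.** *If every side of a domain $D$ is safe, then every path starting in $D$ stays in $D$. If also $D\subset[0,c]^2$ with $c<A$, then*

$$
X(t)\le X(0)e^{-\gamma t},\qquad \gamma=\min\{d_i(c),d_j(c)\}>0.
$$

*Proof.* We use Bony's distance argument [7]. Let $\delta(t)$ be the distance from $x(t)$ to $D$. When $\delta(t)>0$, let $z$ be a nearest point of $D$. Then $x(t)-z$ is a nonnegative combination of the outward normals of the sides through $z$, so $(x(t)-z)\cdot F(z,u,v)\le0$. Also $\delta(s)\le|x(s)-z|$, with equality at $s=t$. Hence, for almost every such $t$,

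$$
\delta\dot\delta=(x-z)\cdot\dot x\le(x-z)\cdot\big[F(x,u,v)-F(z,u,v)\big]\le L\delta^2,
$$

where $L$ is a Lipschitz constant of $F$ on a ball containing $D$ and the path. Grönwall's lemma gives $\delta\equiv0$. On $[0,c]^2$, (3) gives $\dot X\le-\gamma X$. ∎

**Safe sides.** Define

$$
H_l=\{x\in\mathbb R_+^2:\ x_l\le A,\ \ f_l(x_l)+m_{-l}x_{-l}\le0\}.
$$

By (1) and (2), $F_l\le0$ on $H_l$ for all controls. With (3), this shows that the following sides are safe:

- **(S1)** a vertical right side contained in $H_i$, or a horizontal top side contained in $H_j$;
- **(S2)** a side contained in $[0,A]^2$ with outward normal $(1,1)$.

Sides on the axes are always safe, because $F_l\ge0$ when $x_l=0$.

## 4 Long-term eradication and the Allee effect

### 4.1 Benchmark without Allee effect

In this subsection only, $f_l(x)=r_lx(1-x/K_l)$. Proposition 3 of [1] says that extinction is then unstable. A cost comparison proves this in the three settings together.

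**Proposition 1.** *Let growth be logistic and let Assumption 1 hold, with each $q_l$ strictly increasing. There is $\varepsilon>0$ such that no path satisfying (O2) with $X(0)>0$ has $X(t)\le\varepsilon$ for all $t$.*

*Proof.* Put $r=\min_l r_l$ and $\bar r=\max_l r_l$. Choose $M$ such that the right side of (3) is negative for $X\ge M$. Suppose that $X\le\varepsilon\le\min\{M,K_i/2,K_j/2\}$ at all times.

By (3), $\dot X\le\bar rX$ under all controls. So a decision maker who switches to inaction at date $s$ has a continuation cost of at most

$$
\omega(\varepsilon)=\int_0^\infty e^{-\rho t}(n_i+n_j)\big(\min\{M,\varepsilon e^{\bar rt}\}\big)\,dt .
$$

This tends to $0$ with $\varepsilon$, by dominated convergence. By (O2) and Jensen's inequality, $q_l\big(\int_s^{s+1}v_l\big)\le e^\rho\omega(\varepsilon)$. For small $\varepsilon$ it follows that $\int_s^{s+1}v_l\le r/8$ for all $s$ and both $l$. Since $\dot X\ge(r/2-v_i-v_j)X$, we get $X(s+1)\ge e^{r/4}X(s)$ for all $s$, a contradiction. ∎

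### 4.2 System with Allee effect

**The curves.** The hypothesis of [1, Proposition 4] is

$$
m_im_j<\frac{r_ir_j}{K_iK_j}A^2=d_i(0)d_j(0). \tag{4}
$$

It is exactly the condition for the curves

$$
f_i(x_i)+m_jx_j=0,\qquad f_j(x_j)+m_ix_i=0 \tag{5}
$$

to meet in $(0,A)^2$. Indeed, the first curve is the graph of $\Phi(x)=x\,d_i(x)/m_j$. A point $\hat x\in(0,A)^2$ on this graph lies on the second curve if and only if

$$
d_i(\hat x_i)\,d_j(\hat x_j)=m_im_j. \tag{6}
$$

This implies (4). Conversely, the continuous function $d_i(x)\,d_j(\min\{\Phi(x),A\})$ equals $d_i(0)d_j(0)$ at $0$ and vanishes at $A$, so under (4) it takes the value $m_im_j$.

We therefore take (5) to be the curves meant in [1]. The cross-reference given there points to the uncontrolled logistic system, which cannot be intended. Uncontrolled nullclines, with or without the Allee effect, meet only where $f_i(x_i)+f_j(x_j)=0$, and this is impossible in $(0,A)^2$.

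**The set $\hat\Omega$.** Fix any intersection $\hat x\in(0,A)^2$. Let $\Gamma_i$ be the arc of the first curve from $\hat x$ to $(A,0)$, and $\Gamma_j$ the arc of the second from $\hat x$ to $(0,A)$. The closed set enclosed by these arcs and the axes is

$$
\hat\Omega=B\cup W_i\cup W_j,\qquad B=[0,\hat x_i]\times[0,\hat x_j],\qquad W_l=H_l\cap\{x_l>\hat x_l\}.
$$

This is the literal reading of the definition in [1]. The two smaller readings are the rectangle $B$ and the lens $H_i\cap H_j$ between the curves.

We call $\Gamma_l$ *monotone* if $f_l'\ge0$ on $[\hat x_l,A]$. Since $f_l'$ is concave and $f_l'(A)>0$, this just means $f_l'(\hat x_l)\ge0$. When both arcs are monotone, the outer boundary of $\hat\Omega$ slopes downward from $(0,A)$ through $\hat x$ to $(A,0)$.

**Proposition 2.** *Let (4) hold. Consider any path satisfying (O1), in particular any planner, open-loop Nash or Markovian Nash path under Assumption 1.*

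*(a) If $x(0)\in B\cup(H_i\cap H_j)$, then $x(t)\to(0,0)$.*

*(b) The same holds for every $x(0)\in\hat\Omega$ if both arcs are monotone, or if the two regions have the same $r_l,K_l,m_l$ and $\hat x_i=\hat x_j$.*

*In each case the convergence is exponential, and the initial state $\hat x$ is allowed.*

*Proof.* We enclose the path in a domain with safe sides inside $[0,A)^2$ and apply Lemma 1.

**Triangle.** For $0<s\le A$, the triangle $\{X\le s\}$ has safe sides by (S2). So we are done if $X(t)<A$ at some time. If $X(0)=A$ and this never happens, then $X\equiv A$. By (3) and continuity, the path then rests at $(A,0)$ or $(0,A)$. This forces $u_j=0$ or $u_i=0$ almost everywhere, contrary to (O1). From now on, $X(0)>A$.

**Rectangle.** Let $y\ne0$ belong to $H_i\cap H_j$. Then $y\in(0,A)^2$, because $y_l\in\{0,A\}$ would force $y_{-l}=0$ and then $y_l=0$. The rectangle $[0,y_i]\times[0,y_j]$ has safe sides by (S1). Taking $y=\hat x$ or $y=x(0)$ proves (a).

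For (b) we may now assume, exchanging $i$ and $j$ if necessary, that $x(0)=(a,b)\in W_i$. Then

$$
A-a<b\le\Phi(a),\qquad\text{and so}\qquad \hat x_i<a<A. \tag{7}
$$

**Symmetric case.** Here $d_i(a)<d_i(\hat x_i)=m_j$, so $b<a$. Consider the pentagon $\{x_i\le a,\ x_j\le a,\ X\le a+b\}$. Its right side lies in $H_i$, and by symmetry its top side lies in $H_j$. All its sides are safe by (S1) and (S2).

**Monotone case.** Take

$$
D=\{0\le x_i\le a,\ \ 0\le x_j\le\Phi(\max\{x_i,\hat x_i\})\}\subset[0,a]\times[0,\hat x_j].
$$

Its right side and its horizontal top side are safe by (S1). The remaining side is the graph of $\Phi$ over $[\hat x_i,a]$. It has outward normal $(\sigma,1)$, where $\sigma=-\Phi'=f_i'/m_j\ge0$. By (1),

$$
\sigma F_i+F_j\le\sigma f_i(x_i)+f_j(x_j)+(1-\sigma)w. \tag{8}
$$

Where $\sigma\ge1$, use $w\ge-m_jx_j=f_i(x_i)$. The right side of (8) is then at most $f_i(x_i)+f_j(x_j)\le0$.

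Where $\sigma<1$, use $w\le m_ix_i$, $\sigma f_i\le0$ and $d_j(x_j)\ge d_j(\hat x_j)$. Since $x_j=x_id_i(x_i)/m_j$, the right side of (8) is at most $-x_iQ(x_i)/m_j$, where

$$
Q(x)=d_i(x)\,d_j(\hat x_j)-m_im_j\big(1-\sigma(x)\big)
$$

is a polynomial of degree at most two. We know its sign at three points:

- $Q(\hat x_i)\ge0$, by (6) and $\sigma(\hat x_i)\ge0$.
- $Q(\xi)>0$ for some $\xi\in(a,A)$. Indeed, (7) gives $\Phi(a)-\Phi(A)>A-a$, so $\sigma(\xi)>1$ for some such $\xi$ by the mean value theorem.
- $Q(K_i)<0$, because $d_i(K_i)=0$ and $f_i'(K_i)<0$.

If $Q$ were negative somewhere in $(\hat x_i,\xi)$, it would have three distinct zeros. Hence $Q\ge0$ on $[\hat x_i,a]$, and the last side is safe. ∎

## 5 Scope of the result

### 5.1 A condition on the shape is needed

Take $A=1$, $K_l=4$, $r_l=16$, $m_i=10$ and $m_j=1/4$. Both regions have growth $f(x)=x(x-1)(4-x)$, and (4) reads $2.5<16$. Every intersection in $(0,1)^2$ satisfies

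$$
\hat x_i=\hat x_j(1-\hat x_j)(4-\hat x_j)/10\le0.1 .
$$

Since $\Phi(0.8)=2.048$, the states $(0.8,2)$ and $(0.8,0.9)$ belong to $\hat\Omega\setminus\{\hat x\}$, whichever intersection is chosen.

**Persistence under every policy.** When $x_j=2$, all controls give $\dot x_j\ge f(2)-2m_j-2=3/2$. So every path from $(0.8,2)$ has $x_j\ge2$ forever. The literal statement is therefore false under (4) alone.

**Persistence from below the threshold.** Intersecting $\hat\Omega$ with $[0,A)^2$ does not repair the statement. Let $Y=x_j+x_i/2$. We have $f'\le5$ everywhere and $f(x)\ge-4x$ on $[0,5]$. Under inaction, on the segment $Y=1.2$,

$$
\dot Y=f(x_j)+\tfrac12f(x_i)+5x_i-\tfrac18x_j\ \ge\ f(1.2)-2.5x_i-2x_i+5x_i-0.15>0,
$$

since $f(1.2)=0.672$. So the inaction path $x^0$ from $(0.8,0.9)$ keeps $Y\ge1.2$.

This path is optimal for suitable costs. Take $n_l(x)=x$, $p_l(u)=1/u-1$ and $q_l(v)=1/(1-v)-1$, which satisfy Assumption 1. For any policy put

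$$
E=\sum_l(1-u_l+v_l),\qquad I=\int_0^\infty e^{-\rho t}E\,dt .
$$

Its control cost is at least $I$. By Grönwall's lemma,

$$
|X(t)-X^0(t)|\le L\int_0^te^{L(t-s)}E(s)\,ds,
$$

with $L$ independent of the policy and of $\rho$. For $\rho>2L$, the policy thus saves at most $LI/(\rho-L)$ in damages, which is less than $I$ unless $I=0$. Inaction is then the planner's unique optimum, and the species persists.

### 5.2 An exact test for all parameters

Whatever the shape of $\hat\Omega$, Lemma 1 reduces extinction under all policies to extinction under two. The boundary is built from extreme trajectories, as for the barriers of Isaacs [10].

**Proposition 3.** *Let $y\in(0,A)^2$. Every path from $y$ tends to $(0,0)$ if and only if this holds for the two constant policies $(u_i,u_j)=(0,1)$ and $(1,0)$, with $v_i=v_j=0$.*

*Proof.* Only sufficiency needs proof. Under the first policy, $x_i$ decreases strictly and $\dot x_j=f_j(x_j)+m_ix_i$. If $x_j$ reached $A$, it could never fall below $A$ again, so $x_j<A$ throughout.

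Follow this path until the first time that $\dot x_j\le0$. Such a time exists because $x_j\to0$, and the state is then in $H_j$. The arc traced so far, if not a single point, has upper normal $(\sigma,1)$ with $\sigma=-\dot x_j/\dot x_i$. By (3), $\sigma\in[0,1)$. The right side of (8) is therefore largest at $w=m_ix_i$, where it vanishes by the definition of $\sigma$. So the arc is safe. Join its endpoint to the vertical axis by a horizontal side, which is safe by (S1).

The second policy similarly gives a safe arc and a safe vertical side. The first chain lies above and to the left of $y$, and the second below and to the right. With the axes they bound a domain in $[0,A)^2$ that contains $y$, and Lemma 1 applies. ∎

## 6 Conclusion and discussion

On the sets covered by Proposition 2, extinction follows from two facts: the state remains below the Allee threshold, and there the total population declines. The economics enters only by excluding complete prevention, and only for initial states with $x_i+x_j=A$. This explains why the same sets serve for the planner and for both kinds of Nash equilibrium.

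It also affects the policy reading. Inaction satisfies (O1), so from these states the species disappears without any management. Early action and cooperation can decide whether it survives only for initial states outside these sets.

The limitation is the one shown in Section 5.1. The migration bound (4) alone does not place the whole of the literal set $\hat\Omega$ in the basin of extinction. For configurations that are neither monotone nor symmetric, Proposition 2(a) and Proposition 3 still apply, but we have not determined the full basin of a particular optimum or equilibrium.
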